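# Lagrangian smoothing can return one of the two worst solutions of a quadratic assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every sufficiently large $n$, we construct a quadratic assignment problem on which Xia's Lagrangian smoothing algorithm returns one of the two worst of the $n!$ permutations. Both matrices consist of squared distances between integer points of polynomial size in a fixed dimension. From the standard initialization, the failure occurs for every schedule and every number of Frank–Wolfe steps. It occurs from every initial point if the schedule contains zero and the number of steps per stage exceeds a fixed polynomial. The exact continuation path of the instance ends at the second-worst permutation. This is sharp: no continuous path of local minimizers ends at a unique worst permutation.

*Keywords:* Quadratic assignment problem; Lagrangian smoothing; Frank–Wolfe algorithm; Domination number

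## 1. Introduction

Given symmetric $n\times n$ matrices $A$ and $B$, the quadratic assignment problem (QAP) is

$$\min\ f(X)=\operatorname{trace}(AXBX^T)\quad\text{s.t.}\quad X\in\Pi_n, \tag{1.1}$$

where $\Pi_n$ consists of the permutation matrices. We write $P_n$ for its convex hull, the doubly stochastic matrices. See [2] for background on this NP-hard problem.

Continuation methods deform a convex problem on $P_n$ into a concave one and follow a local minimizer to a vertex [5,9,12,13]. The Lagrangian smoothing algorithm (LagSA) of Xia [12] adds $\mu\operatorname{trace}(XX^T)$ to $f$ and decreases $\mu$. In the tests of [12] it comes within about 2% of the best known values. Its guarantees are conditional: if the final $\mu$ is large enough, the output is optimal among the permutations at a given distance from it, or globally. This raises the question of what can be guaranteed unconditionally, perhaps with a finer schedule, more inner iterations or restarts.

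For related methods, Zaslavskiy et al. [13] give a small example in which the path misses the optimum. Lyzinski et al. [10] show that the convex graph matching relaxation misses the planted matching of correlated random graphs. Dym [4] proves that continuation finds an isomorphism between isomorphic graphs when the relaxation is convex exact. These results do not say how bad the output can be.

A standard measure of this is the *domination number*: the minimum, over instances of order $n$, of the number of solutions no better than the output, the output included. Gutin and Yeo [6] give a polynomial QAP algorithm with domination number at least $(n-2)!$ for prime powers $n$. On the negative side, the greedy traveling salesman heuristic has domination number 1 [7], and local search for the bipartite QAP can be worse than average [3]. We know of no earlier result of this kind for continuation methods.

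In this article, we prove that LagSA with its standard initialization has domination number at most 2 for all large $n$. One instance serves for all schedules and all numbers of inner iterations. It also defeats restarts, under the conditions given in the abstract. For exact path following, on the instances where a path exists, the domination number is exactly 2. The reason is that the convex relaxation can be minimized on an edge of $P_n$ whose endpoints are the two worst permutations.

Section 2 gives conditions under which an edge traps the algorithm. Section 3 constructs the instances, and Section 4 derives the worst-case results. Section 5 discusses their limits.

**Notation.** We use $\langle X,Y\rangle=\operatorname{trace}(XY^T)$, the associated norm $\|\cdot\|$, and the spectral norm $\|\cdot\|_2$. The all-ones vector is $e$, and $E=ee^T/n$ is the barycenter of $P_n$. The segment from $P$ to $P'$ is $[P,P']$.

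## 2. Lagrangian smoothing algorithm and traps

Let $QAP(\mu)$ denote the problem

$$\min\ PL(X;\mu)=f(X)+\mu\|X\|^2\quad\text{s.t.}\quad X\in P_n. \tag{2.1}$$

It is convex exactly when $\mu\ge-\hat\lambda_{\min}$. Here $\hat\lambda_{\min}$ is the least eigenvalue of the quadratic form $f$ on matrices with zero row and column sums. A *schedule* is a sequence $\mu_0>\mu_1>\cdots$ tending to $-\infty$, with $\mu_0\ge-\hat\lambda_{\min}$.

**Algorithm 2.1** (*LagSA* [12]). The input is a schedule, a point $X\in P_n$, an integer $m\ge1$ and $\beta\in[0,1]$. For $i=0,1,\dots$, repeat the following $m$ times.

*Step 1*: Choose $Y\in\Pi_n$ minimizing $\langle\nabla f(X)+2\mu_iX,Y\rangle$.

*Step 2*: If $X\in\Pi_n$ and $X$ also attains this minimum, return $X$.

*Step 3*: Let $\alpha^*$ minimize $PL(X+\alpha(Y-X);\mu_i)$ over $\alpha\in[0,1]$. Replace $X$ by $X+(1-\beta+\beta\alpha^*)\alpha^*(Y-X)$.

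The algorithm always terminates [12, Theorem 3.1]. Its step length lies in $[\alpha^{*2},\alpha^*]$. The *standard initialization*, used in [12], is $X=E$ and $\mu_0=\max\{-\hat\lambda_{\min},0\}$. The schedule used there always contains $0$.

**Definition 2.1.** Let $f$ be convex on $P_n$ and let $0<\eta\le1$. Distinct $P,P'\in\Pi_n$ form an *$\eta$-trap* if, for every other $Q\in\Pi_n$, there is $Z_Q\in[P,P']$ with

$$\langle\nabla f(X),Q-Z_Q\rangle\ge\eta,\qquad \langle X,Q-Z_Q\rangle\le-\eta\qquad (X=P,P'). \tag{2.2}$$

The trap *attracts the barycenter* if, in addition, $P$ is the only minimizer of $\langle\nabla f(E),\cdot\rangle$ on $\Pi_n$, and some $\alpha\in(0,1]$ satisfies

$$\langle\nabla f((1-\alpha)E+\alpha P),P-E\rangle<0, \tag{2.3}$$

$$\langle\nabla f((1-\alpha^2)E+\alpha^2X),Q-Z_Q\rangle>0\qquad(X=P,P';\ Q\ne P,P'). \tag{2.4}$$

Since $\nabla f$ is linear, (2.2) holds for all $X\in[P,P']$. In Lemmas 2.1–2.4, $(P,P')$ is an $\eta$-trap.

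**Lemma 2.1.** *Let $\mu\le0$, and suppose $\langle\nabla f(X),Q-Z_Q\rangle>0\ge\langle X,Q-Z_Q\rangle$ for all $Q\ne P,P'$. Then all minimizers of $\langle\nabla f(X)+2\mu X,\cdot\rangle$ on $P_n$ lie in $[P,P']$.*

**Proof.** Every other vertex $Q$ has a larger value than $Z_Q$. □

**Lemma 2.2.** *If the trap attracts the barycenter, then LagSA started at $E$ with $\mu_0=0$ returns $P$ or $P'$.*

**Proof.** The set
$$\mathcal T=\{(1-t)E+tZ:\ Z\in[P,P'],\ \alpha^2\le t\le1\}$$
is convex and contains $[P,P']$. The first step moves toward $P$, and $\alpha^*\ge\alpha$ by (2.3) and convexity. Hence it lands in $\mathcal T$.

By (2.2), (2.4) and $\langle E,Q-Z_Q\rangle=0$, Lemma 2.1 applies throughout $\mathcal T$. All later steps therefore move toward $P$ or $P'$ and stay in $\mathcal T$. This set contains no other permutation matrix. □

**Lemma 2.3.** *Let $\ell\ge n$ bound $|\langle\nabla f(X),Y-Y'\rangle|$ for $X,Y,Y'\in P_n$. If the schedule contains $0$ and $m>512(\ell/\eta)^6$, then LagSA returns $P$ or $P'$ from every initial point.*

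**Proof.** Let $X^\circ$ minimize $f$ on $[P,P']$. Then $\langle\nabla f(X^\circ),Q-X^\circ\rangle$ is nonnegative for $Q=P,P'$, and at least $\eta$ for the other vertices. Write $X\in P_n$ as a convex combination of vertices, with total weight $w$ outside $\{P,P'\}$. Convexity gives

$$f(X)-f(X^\circ)\ge\eta w. \tag{2.5}$$

Suppose the algorithm returns $X$ while $\mu_i\ge0$. Since $\langle X,Q-X\rangle\le0$ for all $Q\in\Pi_n$, Step 2 gives $\langle\nabla f(X),Q-X\rangle\ge0$. Thus $X$ minimizes $f$ on $P_n$, and $X\in\{P,P'\}$ by (2.5).

Otherwise all $m$ steps with $\mu_i=0$ are performed. Put $w_0=\eta/(4\ell)$ and
$$\mathcal N=(1-w_0)[P,P']+w_0P_n.$$
This convex set is a neighborhood of $[P,P']$ in $P_n$, and its only permutation matrices are $P,P'$. Lemma 2.1 applies throughout $\mathcal N$ because $(1-w_0)\eta>w_0\ell$. It suffices to show that the iterates enter $\mathcal N$ while $\mu_i=0$.

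At $X\notin\mathcal N$, (2.5) and convexity give $g:=\langle\nabla f(X),X-Y\rangle\ge\eta w_0$. Along the step, $f$ equals $f(X)-gt+\kappa t^2$ with $0\le\kappa\le\ell$. Hence $\alpha^*\ge g/(2\ell)$, and $f$ decreases by at least
$$g\alpha^{*2}/2\ge\eta^6/(512\ell^5).$$
The total decrease is at most $\ell$, so this cannot happen $m$ times. □

**Definition 2.2.** A *continuation path* is a continuous map $X:[\mu^*,\infty)\to P_n$ such that $X(\mu^*)\in\Pi_n$ and, for $\mu>\mu^*$, the point $X(\mu)\notin\Pi_n$ is a local minimizer of $QAP(\mu)$. It *ends* at $X(\mu^*)$.

**Lemma 2.4.** *Let $n\ge3$. Suppose $f(P)\ne f(P')$ and all other permutations have smaller values than both. Then there is exactly one continuation path, and it ends at the better of $P,P'$.*

**Proof.** Say $f(P)<f(P')$. By (2.5), the minimizers of $f$ on $P_n$ lie in $[P,P']$, and neither endpoint is one. So $f$ is strictly convex on the segment, and $X^\circ$ is the only minimizer.

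Thus $QAP(\mu)$ has a unique minimizer for every $\mu\ge0$, and it depends continuously on $\mu$. It is never a vertex, since by the preceding proof such a vertex would minimize $f$ on $P_n$.

For $\mu\le0$, a local minimizer in $\mathcal N$ lies in $[P,P']$ by Lemma 2.1. A continuation path therefore cannot leave the segment. At $X=\frac12(P+P')+\frac t2(P-P')$ we have
$$PL(X;\mu)=(a_1+\mu a_2)t^2-a_3t+\text{const},\qquad a_1,a_2,a_3>0.$$
The path must follow $t=a_3/(2a_1+2\mu a_2)$. This reaches $1$ while $a_1+\mu a_2$ is still positive.

It remains to check that these points $X$, for $t<1$, are local minimizers in $P_n$. Write $Y=(1-w)Z+wY'$, with $Z\in[P,P']$ and $Y'$ in the convex hull of the other vertices. The linear term of $PL(Y;\mu)-PL(X;\mu)$ is at least $\eta w$. In particular, $w\to0$ and $Z\to X$ as $Y\to X$. The quadratic term is nonnegative along the segment, so it is at least $-O(w\|Z-X\|+w^2)$. The sum is nonnegative near $X$. □

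The next lemma holds for every instance.

**Lemma 2.5.** *If a continuation path ends at $P$, then $f(Q)\ge f(P)$ for some $Q\in\Pi_n\setminus\{P\}$.*

**Proof.** Take $\mu>\mu^*$ so close to $\mu^*$ that $X=X(\mu)\ge P/2$ entrywise. The local minimizer $X$ lies in the relative interior of a face of $P_n$. On that face,
$$PL(Y;\mu)=PL(X;\mu)+|Y-X|_*^2$$
for some seminorm $|\cdot|_*$.

The face contains $P$ and $2X-P$. Hence $X=\lambda P+\sum_Q\lambda_QQ$, a convex combination with $\frac12\le\lambda<1$, where $Q$ runs over the other vertices of the face. Therefore
$$|P-X|_*\le\frac{1-\lambda}{\lambda}\max_Q|Q-X|_*\le\max_Q|Q-X|_*.$$
The claim follows because $PL=f+\mu n$ on $\Pi_n$. □

## 3. Construction of the instances

We begin with a standard expansion. The convexity it implies also underlies [11].

**Lemma 3.1.** *Let $A$ and $B$ be the matrices of squared distances between the rows of $U$ and of $V$, where $U^Te=0$ and $V^Te=0$. Let $r$ and $s$ list the squared norms of these rows. Then, on $P_n$,*

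$$f(X)=4\|U^TXV\|^2+2n\,r^TXs+2(e^Tr)(e^Ts). \tag{3.1}$$

*In particular, $f$ is convex on $P_n$ for any two matrices of squared Euclidean distances.*

**Proof.** Substitute $A=re^T+er^T-2UU^T$ and $B=se^T+es^T-2VV^T$, and use $Xe=X^Te=e$. Any configuration can be centered by a translation. □

Throughout this section, $n$ is even and sufficiently large. The letters $c,c_1,c_2,\dots$ denote positive absolute constants, and the constants in $O(\cdot)$ are absolute. Indices are taken modulo $n$. Put $h=2\pi/n$ and $t_j=jh$. Define the cyclic shift $S\in\Pi_n$ by $S_{i,i+1}=1$, and set
$$C=(I+S)/2,\qquad z_j=(-1)^j,\qquad J=\operatorname{Diag}(z).$$

The trap will be $(I,S)$. The matrices $U$ and $V$ will each have four groups of columns. A large alternating column makes it expensive to preserve all parities or to reverse all parities. Among such permutations, three columns sampled from a space curve make $I$ and $S$ the most expensive. Three small columns and the linear term in (3.1) put the relaxed minimizer on $[I,S]$. The last group adjusts $r$ and $s$ to produce that linear term.

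For $0\le k\le n/2$, vectors of *frequency $k$* are the combinations of $(\cos kt_j)_j$ and $(\sin kt_j)_j$. These subspaces are mutually orthogonal and invariant under $S$. The matrix $J$ exchanges the frequencies $k$ and $n/2-k$. If the columns of a matrix $\Gamma$ use pairwise disjoint sets of frequencies, then

$$(C\Gamma)^T\Gamma=(C\Gamma)^TS\Gamma\quad\text{is diagonal}. \tag{3.2}$$

Indeed, both matrices are diagonal, and each is the transpose of the other since $C^TS=C$.

For $Q\in\Pi_n$, define $k_i\in(-n/2,n/2]$ by $Q_{i,i+k_i}=1$, and put
$$d(Q)=h^2\sum_ik_i(k_i-1).$$
Then $d(I)=d(S)=0$, and $2h^2\le d(Q)\le\pi^2n$ for all other $Q$.

Consider the closed curve

$$\gamma(t)=\big(\sqrt2\cos t,\ \sqrt2\sin2t,\ \sin3t+\cos(4t+\pi/4)\big)^T. \tag{3.3}$$

Let $\Gamma$ have rows $\gamma_j^T=\gamma(t_j)^T$, and put $M(Q)=(C\Gamma)^TQ\Gamma$. By (3.2), $\Delta:=M(I)=M(S)$ is diagonal. The mean of $\gamma\gamma^T$ is $I_3$, so $\Delta/n\to I_3$. Define
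$$\rho_i=\gamma_i^T\Delta\gamma_{i+1},\qquad\sigma_j=\gamma_j^T\Delta\gamma_j,$$

$$D_{ij}=(\gamma_j-\gamma_i)^T\Delta(\gamma_j-\gamma_{i+1})=\rho_i+\sigma_j-2(C\Gamma\Delta\Gamma^T)_{ij}. \tag{3.4}$$

**Lemma 3.2.** *If $j\notin\{i,i+1\}$, then $c/n\le D_{ij}=O(n)$. Moreover, every $Q\in\Pi_n$ satisfies*

$$\|M(Q)\|^2\le\|\Delta\|^2-c\,n\,d(Q). \tag{3.5}$$

**Proof.** We first check that $\gamma$ is an embedded curve. Its first two coordinates can both agree at distinct points of the circle only if these are $\pm\pi/2$, where the third coordinates differ. The derivatives of the first two coordinates never vanish together.

Consequently the divided difference $(\gamma(t')-\gamma(t))/(t'-t)$ is uniformly continuous and bounded away from zero for $|t'-t|\le\pi$. Since $\Delta/n\to I_3$, this gives
$$D_{i,i+k}\ge c_1nh^2k(k-1)\qquad(-n/2<k\le n/2).$$
The first claim follows, and $\langle D,Q\rangle\ge c_1n\,d(Q)$. By (3.4) and $\langle D,I\rangle=0$, we also have $\langle D,Q\rangle=2\langle\Delta,\Delta-M(Q)\rangle$. Hence

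$$\|M(Q)\|^2=\|\Delta\|^2-\langle D,Q\rangle+\|M(Q)-\Delta\|^2. \tag{3.6}$$

*Small $d(Q)$.* Put $\bar\gamma_i=(\gamma_i+\gamma_{i+1})/2$. Since $M(S)=M(I)$, there are matrices $F_j$, periodic in $j$, with
$$F_{j+1}-F_j=\bar\gamma_j(\gamma_{j+1}-\gamma_j)^T.$$
Since $Q$ is a permutation, $\sum_i(F_{i+k_i}-F_i)=0$. Thus
$$M(Q)-\Delta=\sum_i\Big[\bar\gamma_i(\gamma_{i+k_i}-\gamma_i)^T-(F_{i+k_i}-F_i)\Big].$$
Up to sign, the $i$th bracket is $\sum_l(\bar\gamma_i-\bar\gamma_l)(\gamma_{l+1}-\gamma_l)^T$, over $i\le l<i+k_i$ or $i+k_i\le l<i$. Its norm is $O(h^2k_i(k_i-1))$. So $\|M(Q)-\Delta\|\le c_2d(Q)$, and (3.6) proves (3.5) when $d(Q)\le c_3n$, where $c_3=c_1/(2c_2^2)$.

*Large $d(Q)$.* It suffices to show that $\|M(Q)\|^2\le\|\Delta\|^2-c_4n^2$ whenever $d(Q)\ge c_3n$. If no such $c_4$ exists, there is a sequence with
$$n\to\infty,\qquad d(Q)\ge c_3n,\qquad \liminf\|M(Q)\|^2/n^2\ge3.$$
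Along a subsequence, the empirical measures of the pairs $(t_i,t_{i+k_i})$ converge weakly to a measure $\omega$ on the torus. Its marginals are uniform. It is not supported on the diagonal, because the mean squared circular distance is at least $c_3$.

The matrix $K=\int\gamma(t')\gamma(t)^T\,d\omega(t',t)$ satisfies $\|K\|^2\ge3$. Therefore
$$\int\|\gamma(t')-K\gamma(t)\|^2d\omega=3-\|K\|^2\le0.$$
Hence $\gamma(t')=K\gamma(t)$ on the support of $\omega$, and taking second moments gives $KK^T=I_3$. The support is thus the graph of $\psi=\gamma^{-1}\circ K\circ\gamma$. This map is continuous, injective and preserves the uniform measure, so $\psi(t)=\pm t+\phi$.

The coordinates of $\gamma$ have disjoint frequencies, which $\psi$ preserves. Hence $K$ is diagonal with entries $\pm1$, and the first coordinate forces $\phi\in\{0,\pi\}$. None of the maps $-t$, $\pi-t$, $t+\pi$ takes the third coordinate to plus or minus itself. So $\psi$ is the identity, a contradiction. □

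The next lemma builds a linear function minimized exactly on $[I,S]$, in a form that (3.1) can produce. Put $y_j=\cos t_j$ and $x=Cy$, so that $x_i=\cos(h/2)\cos(t_i+h/2)$.

**Lemma 3.3.** *Both $I$ and $S$ maximize $x^TQy$ on $\Pi_n$. There are $n\times3$ matrices $U_2,V_2$, whose columns have frequencies in $\{1,2,3\}$ and coefficients $O(1)$, with the following properties. The matrix $G=U_2U_2^TXV_2V_2^T$ is the same for $X=I$ and $X=S$, and $T=G-n^6xy^T$ satisfies*

$$\langle T,S-I\rangle=0,\qquad\langle T,Q-I\rangle\ge n^{-2}\quad(Q\in\Pi_n\setminus\{I,S\}). \tag{3.7}$$

**Proof.** Let the columns $g_1,g_2,g_3$ of $\Theta$ sample $\sqrt2\sin t$, $\sqrt2\cos2t$ and $\sqrt2\cos3t$. By (3.2), $\Delta'=(C\Theta)^T\Theta=(C\Theta)^TS\Theta$ is diagonal, and $\Delta'/n\to I_3$. The matrix
$$H=\begin{pmatrix}-1&1&0\\1&32&-819\\0&1&-25\end{pmatrix}$$
has eigenvalues $1,2,3$. For large $n$ we may therefore write $H\Delta'/n=\Psi\Omega\Psi^{-1}$, with $\Omega$ positive diagonal and $\Omega,\Psi,\Psi^{-1}$ real and bounded. Put
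$$U_2=C\Theta\Psi\Omega^{1/2},\qquad V_2=\sqrt n\,\Theta(\Delta')^{-1}\Psi^{-T}.$$
Then $G=C\Theta H\Theta^T$ for both choices of $X$, and its entries are $O(1)$.

For a vector $p$, write $\xi_p(i,j)=(p_j-p_i)(p_j-p_{i+1})$. Expansion gives

$$2(Cp)^T(I-Q)p=\sum_i\xi_p(i,i+k_i). \tag{3.8}$$

No $y_j$ lies strictly between $y_i$ and $y_{i+1}$. So $\xi_y(i,j)$ vanishes for $j\in\{\pm i,\pm(i+1)\}$, and is otherwise at least $(1-\cos h)^2\ge64n^{-4}$. Hence $I$ and $S$ maximize $x^TQy$. If $Q$ does not, then $\langle T,Q-I\rangle\ge32n^2-O(n)$, which proves (3.7) for such $Q$.

Now let $Q$ be a maximizer, and take $p=g_1-g_2$. The matrix $G+(Cp)p^T$ is a combination of the matrices $(Cg_k)g_l^T$ with $k,l\in\{2,3\}$. Its $(i,j)$ entry is therefore a function of $(x_i,y_j)$. By the rearrangement inequality, all maximizers give the same multiset of pairs $(x_i,y_{i+k_i})$. Using (3.8), we obtain
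$$\langle T,Q-I\rangle=\tfrac12\sum_i\xi_p(i,i+k_i).$$

Terms with $k_i\in\{0,1\}$ vanish. The other terms have $j=-i\ne i$ or $j=-i-1\ne i+1$. With $\tau=t_i+h/2$, they are
$$\xi_p(i,-i)=8\sin t_i\,\sin\tau\,[\cos(h/2)+2\cos\tau\sin h],$$
$$\xi_p(i,-i-1)=8\sin t_{i+1}\sin\tau\,[\cos(h/2)-2\cos\tau\sin h].$$
In each case the two leading sines are nonzero and have the same sign. So each such term is at least $4\sin h\sin(h/2)\ge2n^{-2}$. At least one occurs unless $Q\in\{I,S\}$. □

**Lemma 3.4.** *Let $p$ be a trigonometric polynomial of degree at most $16$ with $0\le p\le b_0$. Let $\mathcal L$ be a fixed finite nonempty set of positive integers. There is an $n\times2|\mathcal L|$ matrix such that:*

- *its frequencies lie in $\bigcup_{l\in\mathcal L}[20l,20l+16]$;*
- *its $j$th row has squared norm $p(t_j)$;*
- *its squared spectral norm is at most $nb_0/|\mathcal L|$;*
- *consecutive rows are at distance at most $36h\sqrt{b_0}\max\mathcal L$.*

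**Proof.** By the Fejér–Riesz theorem, $p=|w|^2$ for some $w(t)=\sum_{k=0}^{16}w_k\exp(\mathrm ikt)$. Sample the real and imaginary parts of $|\mathcal L|^{-1/2}\exp(20\mathrm ilt)w(t)$ for $l\in\mathcal L$. Different pairs of columns are orthogonal, and each pair has squared norm at most $nb_0/|\mathcal L|$. The last property follows from Bernstein's inequality, $\|g'\|_\infty\le k\|g\|_\infty$ for trigonometric polynomials $g$ of degree $k$. □

We now assemble the instance. It depends on an absolute integer $L$ and on
$$\varepsilon=n^{-c_5},\qquad R=n^{c_6},\qquad\delta=n^{-c_7}.$$
The constants $L,c_5,c_6,c_7$ are chosen sufficiently large, in this order. We write $O^*(t)$ for a quantity bounded by $n^ct$, where $c$ does not depend on $c_5,c_6,c_7$. Set
$$u_0=J\Big(Re-\frac{\rho}{2nR^3}\Big),\qquad v_0=J\Big(Re-\frac{\sigma}{2nR^3}\Big),\qquad U_1=JC\Gamma,\qquad V_1=J\Gamma,$$

$$U=[\,u_0,\ U_1,\ \varepsilon U_2,\ U_3\,],\qquad V=[\,v_0,\ V_1,\ \varepsilon V_2,\ V_3\,]. \tag{3.9}$$

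To define $U_3$ and $V_3$, put $a=2\varepsilon^2n^{5/2}\le1$ and
$$x_i^\delta=\cos(h/2)\cos(t_i+h/2-\delta),\qquad y_j^\delta=\cos(t_j+\delta).$$
The squared row norms of the first three groups are $R^2$ plus samples of a trigonometric polynomial of degree at most $16$ and size $O(1)$. Apply Lemma 3.4 with $\mathcal L=\{1,\dots,L\}$ for $V_3$, and with $\mathcal L=\{L+1,\dots,L+L^3\}$ for $U_3$, to obtain

$$r=(R^2+b)e+ax^\delta,\qquad s=(R^2+b)e-ay^\delta. \tag{3.10}$$

Here $b\ge1$ and $b_0=2b$ are absolute constants independent of $L$.

The frequencies of $u_0,v_0$ lie in $[n/2-8,n/2]$, and those of $U_1,V_1$ lie in $[n/2-4,n/2-1]$. All other frequencies are bounded and nonzero. In particular, $U$ and $V$ are centered. Let $A$ and $B$ be their matrices of squared distances.

**Lemma 3.5.** *Every $Q\in\Pi_n\setminus\{I,S\}$ satisfies $f(Q)\le\min\{f(I),f(S)\}-n^{-2}$.*

**Proof.** By (3.1), every $Q\in\Pi_n$ satisfies

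$$f(Q)=4R^4\big(n^2+(z^TQz)^2\big)+O^*(R^2). \tag{3.11}$$

If $Qz\ne\pm z$, then $|z^TQz|\le n-2$, and the claim holds for large $c_6$.

Suppose $Qz=\pm z$, so that $JQJ=\pm Q$. Let $(Q_0,\nu)=(I,0)$ if all $k_i$ are even, and $(Q_0,\nu)=(S,1)$ if all are odd. We estimate the blocks of $U^TQV$. With $\Lambda=nR^4-e^T(\rho+\sigma)/(2n)$,

$$u_0^TQv_0=\pm\Lambda R^{-2}+O^*(R^{-6}),\qquad U_1^TQV_1=\pm M(Q). \tag{3.12}$$

The other blocks involving $u_0$ or $v_0$ are $O^*(R^{-3})$, since $z$ is orthogonal to all the other columns. The remaining blocks involving $\varepsilon U_2$ or $\varepsilon V_2$ are $O^*(\varepsilon)$.

This leaves $U_3^TQV_1$, $U_1^TQV_3$ and $U_3^TQV_3$. They vanish at $Q_0$ because the frequencies are disjoint. By parity, $(k_i-\nu)^2\le2k_i(k_i-1)$, and so
$$\|(Q-Q_0)V_1\|^2+\|(Q-Q_0)^TU_1\|^2=O(d(Q)),\qquad\|(Q-Q_0)V_3\|^2=O(L^2d(Q)).$$
Also $\|U_3\|_2^2=O(n/L^3)$ and $\|V_3\|_2^2=O(n/L)$. The three blocks thus have total squared norm $O(n\,d(Q)/L)$, with a constant independent of $L$.

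Finally, $r^TQs$ is constant up to $O^*(\varepsilon^4)$. Altogether,
$$f(Q)/4=\text{const}+\|M(Q)\|^2+O(n\,d(Q)/L)+O^*(\varepsilon^2+R^{-4}).$$
Choose $L$ so that the third term is at most half the loss in (3.5). Since $n\,d(Q)\ge8\pi^2/n$ for $Q\ne I,S$, the claim follows for large $c_5$ and $c_6$. □

We say that an inequality has *polynomial margin* if its two sides differ by at least $n^{-c}$, where $c$ may now depend on all the chosen constants.

**Lemma 3.6.** *The pair $(I,S)$ is an $n^{-c}$-trap that attracts the barycenter. All strict inequalities in Definition 2.1 have polynomial margin.*

**Proof.** If $Y$ has zero row and column sums, then (3.1) and (3.10) give

$$\langle\nabla f(X),Y\rangle=8\big\langle UU^TXVV^T-\varepsilon^4n^6x^\delta(y^\delta)^T,\ Y\big\rangle. \tag{3.13}$$

Let $X=I$ or $X=S$, with upper and lower signs respectively. The nonzero blocks of $U^TXV$ are the two in (3.12), the block $\varepsilon^2U_2^TXV_2$, and blocks of size $O^*(R^{-3})$ involving exactly one of $u_0,v_0$. The two blocks in (3.12) contribute to $UU^TXVV^T$ the entries
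$$\pm z_iz_j\Big(\Lambda-\frac{\rho_i+\sigma_j}2\Big)+O^*(R^{-4})\qquad\text{and}\qquad\pm z_iz_j\,\frac{\rho_i+\sigma_j-D_{ij}}2.$$
Therefore

$$UU^TXVV^T=\pm\Lambda W+\varepsilon^4G+O^*(R^{-2}),\qquad W_{ij}=z_iz_j\Big(1-\frac{D_{ij}}{2\Lambda}\Big). \tag{3.14}$$

We have $W_{ii}=1$ and $W_{i,i+1}=-1$. By Lemma 3.2, all other entries satisfy $|W_{ij}|\le1-2\eta_1$, where $\eta_1=cn^{-2}R^{-4}$. For $Q\ne I,S$, define
$$\theta=\frac{n+\langle W,Q\rangle}{2n}\in[0,1],\qquad Z_Q=\theta I+(1-\theta)S.$$
Then $\langle W,Q-Z_Q\rangle=0$. Since $Q$ has an entry outside the supports of $I$ and $S$,
$$\langle I,Z_Q\rangle=\sum_i\frac{1+W_{i,i+k_i}}2\ge\langle I,Q\rangle+\eta_1,$$
$$\langle S,Z_Q\rangle=\sum_i\frac{1-W_{i,i+k_i}}2\ge\langle S,Q\rangle+\eta_1.$$
By (3.7), (3.13) and (3.14), for large $c_6$ and $c_7$,

$$\langle\nabla f(X),Q-Z_Q\rangle=8\varepsilon^4\langle T,Q-I\rangle+O^*(R^{-2}+\delta)\ge\varepsilon^4n^{-2}. \tag{3.15}$$

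This proves (2.2).

At the barycenter, $U^TEV=0$. Both $x^\delta$ and $y^\delta$ decrease along the index order $0,-1,1,-2,2,\dots,-n/2$, with gaps at least $\delta^2$. By rearrangement, $(x^\delta)^T(I-Q)y^\delta\ge\delta^4$ for $Q\ne I$. Thus $I$ is the only minimizer of $\langle\nabla f(E),\cdot\rangle$, with polynomial margin.

Next, $(x^\delta)^Ty^\delta\sim n/2$ gives $\langle\nabla f(E),I-E\rangle\le-\varepsilon^4$, while $\langle\nabla f(I),I-E\rangle=O^*(R^4)$. So (2.3) holds with margin $\varepsilon^4/2$ for some $\alpha=n^{-c_8}$ independent of $\delta$.

Finally, $Z_Q$ maximizes $x^TXy$ on $P_n$, so $\langle\nabla f(E),Q-Z_Q\rangle\ge-O^*(\delta)$. By (3.15), the left side of (2.4) is at least $\alpha^2\varepsilon^4n^{-2}-O^*(\delta)$. A large $c_7$ completes the proof. □

**Lemma 3.7.** *There is an instance of order $n+1$, with one more column in $U$, for which Lemmas 3.5 and 3.6 hold with $I$ and $S$ extended by a common fixed point.*

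**Proof.** Replace $a$ by $a\sqrt{n/(n+1)}$, which keeps the coefficient in (3.13) unchanged at order $n+1$. Add an index $*$ and give $U$ and $V$ a zero row there. Append to $U$ a column equal to $\lambda$ at $*$ and $-\lambda/n$ elsewhere, where $\lambda^2(1-n^{-2})=R^2+b+2$.

Both matrices remain centered. We have $s_*=0$, the old $r_i$ increase by a common amount, and $1\le r_*-r_i\le3$. If $X$ fixes $*$, the new row of $U^TXV$ is zero. Hence the earlier comparisons persist for permutations fixing $*$, and (3.14) holds with $W$ and $G$ bordered by zeros.

Now suppose $Q_{i*}=Q_{*j}=1$ with $i,j\ne*$. Obtain $\hat Q$ by moving these two entries to $(i,j)$ and $(*,*)$. For $Z\in[I,S]$,

$$r^T(Q-\hat Q)s=(r_*-r_i)s_j\in[R^2,4R^2],\qquad r^T(\hat Q-Z)s=O^*(1). \tag{3.16}$$

With $z_*=0$ we have $|z^TQz|\le n-1$. The new row of $U^TQV$ has squared norm $\lambda^2(1+1/n)^2s_j\le2R^4$. So, for $X=I,S$,
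$$f(Q)-f(X)\le4R^4\big((n-1)^2+2-n^2\big)+O^*(R^2)\le-1.$$

Define $\theta$ and $Z_Q$ by the same formulas as before. Again $\langle W,Q-Z_Q\rangle=0$, and counting as before, now with the entry $(*,*)$, gives $\langle X,Q-Z_Q\rangle\le-1$ for $X=I,S$. By (3.16), for $X=I,S$ and for the new barycenter $X=E$,
$$\langle\nabla f(X),Q-Z_Q\rangle\ge2(n+1)R^2-O^*(1)\ge1.$$
Likewise $\langle\nabla f(E),Q-I\rangle\ge1$. Averaging over all permutations gives $\langle\nabla f(E),I-E\rangle\le-1/2$. We may then choose $\alpha$ and $\delta$ as in Lemma 3.6. □

## 4. Worst-case analysis

**Theorem 4.1.** *There are absolute constants $n_0,d_0,c$ with the following property. For every $n\ge n_0$, there are two configurations of $n$ points in $\mathbb Z^{d_0}$, with coordinates bounded by $n^c$, whose matrices of squared distances $A,B$ give $\hat\lambda_{\min}=0$ and a unique worst and a unique second-worst permutation. On this instance, for every $\beta\in[0,1]$ and every way of breaking ties:*

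(i) *From the standard initialization, LagSA returns one of these two permutations, for every schedule and every $m\ge1$.*

(ii) *From every initial point, LagSA returns one of these two permutations, for every schedule containing $0$ and every $m\ge n^c$.*

(iii) *There is exactly one continuation path, and it ends at the second-worst permutation.*

**Proof.** Take the instance of order $n$ from Section 3, with trap $(P,P')$. Its dimension is bounded and its coordinates have polynomial size. With $Z_Q$ and $\alpha$ fixed, each inequality involving $f$ in Lemmas 3.5–3.7 is linear in the products $A_{ik}B_{jl}$, has bounded coefficients, and has polynomial margin. For a large integer $c'$, half of each margin therefore survives when every coordinate moves by at most $2n^{-c'}$.

This allows at least three values in $n^{-c'}\mathbb Z$ for each coordinate. The difference $f(P)-f(P')$ is a polynomial of degree at most two in each coordinate. It is not identically zero, since $P=I$ and for $A=B$ it equals $\frac12\|A-P'AP'^T\|^2$. Some allowed choice thus has $f(P)\ne f(P')$. Multiply its points by $n^{c'}$ to make them integral.

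By Lemma 3.1, $f$ is still convex on $P_n$. Its quadratic part there has rank at most $d_0^2<(n-1)^2$. So $\hat\lambda_{\min}=0$, and the standard initialization has $\mu_0=0$. The ratio $\ell/\eta$ in Lemma 2.3 is polynomially bounded. Parts (i), (ii) and (iii) now follow from Lemmas 2.2, 2.3 and 2.4. □

**Corollary 4.1.** *Let $n\ge n_0$. With the standard initialization, LagSA has domination number at most $2$, even if its schedule, $m$ and $\beta$ are chosen with knowledge of the instance. Following a continuation path, on the instances that have one, has domination number exactly $2$.*

**Proof.** Combine Theorem 4.1 with Lemma 2.5. □

Xia [12] calls $X^*$ a *$q$-surface solution* if no permutation differing from it in exactly $q$ rows is better. Theorem 3.3 of [12] establishes this property when the final $\mu$ exceeds a threshold. The surface $q=1$ is empty. For every other $q$, the threshold hypothesis cannot be removed.

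**Corollary 4.2.** *In each case of Theorem 4.1, the output is not a $q$-surface solution for any $q\in\{2,\dots,n\}$.*

**Proof.** Each of these surfaces contains at least two permutations, and at most one of them fails to improve on the output. □

**Remark 4.1.** For even $n$, other separable penalties fail on the same instance. Replace $\|X\|^2$ by $\Phi(X)=\sum_{i,j}\varphi(X_{ij})$, with $\varphi$ convex and $C^1$ on $[0,1]$. This includes the smoothed $L_p$ penalty of [8], up to our sign convention.

On $\operatorname{conv}\{E,I,S\}$, the gradient $\nabla\Phi(X)$ is a multiple of $ee^T$ plus a nonnegative combination of $I$ and $S$. Hence $\langle\nabla\Phi(X),Q-Z_Q\rangle\le0$, and the proof of Lemma 2.2 applies. Started at $E$ with $\mu_0=0$, the modified Algorithm 2.1 can return only the two worst permutations.

**Remark 4.2.** For even $n$, the minimum of $|z^TQz|$ is at most $2$. By (3.11), the ratio of the returned value to the optimum tends to $2$. The relative error, as measured in [12], therefore tends to 100%.

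## 5. Conclusions and further discussion

In the worst case, exact Lagrangian continuation guarantees only that its output is not the unique worst permutation. The truncated algorithm with its standard initialization guarantees no more. This holds for nonnegative integer data with zero diagonals and a convex objective. Since the relaxed minimizer already lies on the wrong edge, solving the subproblems more accurately cannot help.

The result is asymptotic. We have not computed $n_0$, $d_0$ or $c$, and we make no claim about typical instances. Nonstandard initializations are covered only under the conditions of Theorem 4.1(ii). Lemma 2.5 concerns continuous paths, so we have not decided whether the truncated algorithm has domination number 1 or 2.

A stronger unconditional guarantee would require a change to the method, such as a final local search, or a convex relaxation with more multipliers, as in [1]. It would be interesting to know whether continuation from that relaxation can be trapped in the same way.
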